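# How Many Modes Can Learning MPC Keep? Simple Geodesics among Planar Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Modal Learning Model Predictive Control (MM-LMPC) gives each mode of a task its own safe set. Its analysis assumes that executing a mode eventually returns only trajectories of that mode. We ask which routes have this property, and how many there are. We answer for a planar vehicle without inertia, with path-length cost, $K$ polygonal obstacles, an exactly solved MPC problem of horizon $N\ge2$, and homotopy classes as modes. A class can persist under learning only if its shortest path is simple, and every such class is locally attracting when the look-ahead distance is short enough. Of the infinitely many classes, at most $C^K$ qualify, where $C$ is an absolute constant that does not depend on the shapes of the obstacles. For large $K$, some workspaces have at least $5.6^K$. In this setting we also prove that the cost of every LMPC run converges geometrically. A merging rule then gives MM-LMPC logarithmic regret against its best limiting cost, with no assumption on classifier consistency or on the convergence rate.

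## I. INTRODUCTION

Learning Model Predictive Control (LMPC) improves a repeated task by using previously visited states as terminal states and their recorded costs-to-go as terminal costs [1]. When several routes exist, it may refine only the one that first looked best. Hashimoto and Hashimoto [2] address this with MM-LMPC, which sorts the stored trajectories into modes and lets a bandit rule choose the mode to execute. Their regret analysis, like its extension with Kishida [3], makes three assumptions: the modes are finite in number, each mode eventually produces only its own trajectories, and the cost gaps within a mode are summable.

In obstacle avoidance the natural modes are homotopy classes, and there are infinitely many of them. However, the terminal constraint compares states and ignores how they were reached. If a stored route returns to a point it has visited, the controller can skip the loop and leave the class. This can happen even if the initial route does not touch itself, because learning pulls it taut. We therefore ask: *which homotopy classes can LMPC keep, and how many are there?*

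We answer this question for a planar vehicle without inertia that minimizes path length among $K$ polygonal obstacles. A class survives for some choice of look-ahead exactly when its shortest path is simple (Theorem 2). The largest possible number of such classes is $2^{\Theta(K)}$, however many vertices the obstacles have, and it exceeds the $2^K$ left-or-right choices by an exponential factor (Theorem 3). Classifier consistency thus fails as soon as one initial trajectory lies outside a finite list of classes. The summability assumption, in contrast, holds for every LMPC run in this model (Theorem 1). Merging modes that run into each other then yields logarithmic regret, against the best limiting cost, without any of the three assumptions (Theorem 4).

**Related works on learning MPC and homotopic paths:** Optimality of LMPC fixed points is known for linear systems with polyhedral constraints under a constraint qualification [4]. That result does not cover obstacles. Topological planners search over homotopy classes [5], or solve one problem for each of the $2^K$ choices of passing sides [6]. The shortest path of a given class can be computed [7], and these paths, including the simple ones, can be listed in order of length [8]. We are not aware of an earlier bound on the number of simple ones in terms of $K$ alone.

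Our proofs borrow several ideas. Replacing short arcs by shortest paths is Birkhoff's curve-shortening process [9], and we use standard inequalities for nonpositively curved spaces [10]. The added difficulty is that LMPC may switch among all stored trajectories at every step. The upper bound combines a corridor decomposition, in the spirit of [11], with the method of Ajtai, Chvátal, Newborn and Szemerédi for counting crossing-free subgraphs [12]. The lower bound uses the double chain of García, Noy and Tejel [13].

## II. PROBLEM FORMULATION

The following assumptions hold throughout.

**Assumption 1 (Workspace).** The free space $\mathcal X$ is a closed simple polygon minus the interiors of $K\ge1$ pairwise disjoint closed simple polygons lying in its interior. The start $x_S$ and the goal $x_F$ are distinct interior points of $\mathcal X$.

**Assumption 2 (Vehicle and Cost).** The state is the position. In one sampling period the vehicle may follow any path in $\mathcal X$ of length at most $\delta$, and the stage cost is the length of that path. The horizon is $N\ge2$, so the *look-ahead* is $r=N\delta$.

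A *route* is a unit-speed path $\alpha:[0,c]\to\mathcal X$ from $x_S$ to $x_F$. Its cost is $c$, and we set $\alpha(a)=x_F$ for $a>c$.

**Assumption 3 (Initial Trajectories).** A finite nonempty set of routes, called *seeds*, is given.

Let $d$ be the shortest-path distance in $\mathcal X$. A *class* is a homotopy class of routes with fixed endpoints. The universal cover of $\mathcal X$ is a proper CAT(0) space [10, Ch. II.5]. Hence each class contains exactly one locally shortest route, its *geodesic*. This route is the shortest in its class, and it is polygonal with bends only at vertices of $\mathcal X$. Only finitely many classes contain routes below a given length. A geodesic is *simple* if it visits no point twice.

Let $\gamma$ be a geodesic of length $L$. A *shortcut* of $\gamma$ is a path from $\gamma(a)$ to $\gamma(b)$, with $0\le a\le b\le L$, that has length at most $b-a$ and is not homotopic to $\gamma|_{[a,b]}$. It is *strict* if its length is less than $b-a$. A geodesic that is not simple has a strict shortcut of length zero.

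We write $|pq|$ for distance in the cover. It is at least the distance $d$ between the projections. Routes are lifted from a fixed lift of $x_S$ and keep their names. For any point $z$ and any $\tau\in[0,1]$, the CAT(0) inequality gives

$$|z\,\gamma(\tau L)|^2\le(1-\tau)|z\,\gamma(0)|^2+\tau|z\,\gamma(L)|^2-\tau(1-\tau)L^2. \tag{1}$$

Every quadrilateral in the cover has a Euclidean counterpart with the same sides and with diagonals at least as long [10, Prop. II.1.11]. Two Euclidean inequalities therefore carry over:

$$|p_1p_3|\,|p_2p_4|\le|p_1p_2|\,|p_3p_4|+|p_1p_4|\,|p_2p_3|, \tag{2}$$

$$|p_1p_3|^2+|p_2p_4|^2\le|p_1p_4|^2+|p_2p_3|^2+2|p_1p_2|\,|p_3p_4|. \tag{3}$$

## III. REVIEW OF LMPC AND MM-LMPC

Given stored routes, the sampled safe set $\mathcal{SS}$ consists of their points $\alpha(t\delta)$, $t=0,1,\dots$. The terminal cost $Q(y)$ is the least remaining length recorded at a sample equal to $y$. Under Assumption 2, the LMPC problem of [1] becomes

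$$V(x)=\min\{d(x,y)+Q(y):\ y\in\mathcal{SS},\ d(x,y)\le r\}. \tag{4}$$

Length does not determine timing, so we fix the timing by driving at full speed. At $x\ne x_F$, the controller takes any minimizer $y$ with $y=x_F$ or $d(x,y)\ge\delta$. It follows any shortest path toward $y$ for the distance $\min\{\delta,d(x,y)\}$ and then solves (4) again. The resulting route is a *rollout*. An *LMPC run* starts from seeds and stores each rollout before generating the next. Ties may be broken arbitrarily.

The usual LMPC guarantee takes the following form.

**Lemma 1 (Cost of a Rollout).** *The rollout $\alpha$ is well defined and is no longer than any stored route. If its length is $c$ and $t\delta<c$, then*

$$c\le t\delta+V(\alpha(t\delta))\le V(x_S). \tag{5}$$

*Proof.* Suppose (4) is feasible, and take a minimizer $y$ with least $Q(y)$. If $y\ne x_F$ and $d(x,y)<\delta$, consider the next sample on a route attaining $Q(y)$. It is within $2\delta\le r$ of $x$, has no larger objective value, and has smaller $Q$. This is a contradiction, so an admissible minimizer exists.

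After a step, the same $y$ remains feasible, so $V$ falls by at least the distance traveled. This gives termination and (5). Finally, $V(x_S)\le Q(x_S)$. ∎

If $y\ne x_F$, the planned path avoids $x_F$, since otherwise $x_F$ would be a better choice. The last step of a rollout therefore has $y=x_F$.

MM-LMPC keeps a separate $\mathcal{SS}$ and $Q$ for each mode, which here means each class in the data. At iteration $j$ it executes a mode

$$m_j\in\arg\min_m\Big(\hat J_m-\kappa\sqrt{\log j/\max\{1,n_m\}}\Big), \tag{6}$$

where $\kappa>0$ and $\hat J_m$ is the best cost recorded for mode $m$. The rollout is stored in the mode to which it is classified. The counter $n_m$ counts stored trajectories in Algorithm 1 of [2], and selections in [3].

We say that a mode *leaks* when its rollout belongs to another class. The classifier consistency assumption of [2], [3] states that only finitely many leaks occur.

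For given $\delta$ and $N$, a class is *persistent* if some LMPC run has all its seeds and rollouts in the class. A class with geodesic length $L$ is *attracting* if, for some $\varepsilon>0$, every run whose seeds lie in the class and have length at most $L+\varepsilon$ stays in the class. Attracting classes are persistent.

## IV. PROPOSED METHODOLOGY: MM-LMPC WITH MODE MERGING

A leaking mode learns nothing from its own execution, because the new trajectory is stored elsewhere. To prevent this, we let a mode own a set of classes. The sets owned by different modes remain disjoint.

**Algorithm 1: MM-LMPC with Mode Merging**

1. Create one mode for each class containing a seed. Store the seeds in their modes and set $n_m=1$.
2. For $j=1,2,\dots$:
   - Select $m=m_j$ by (6) and generate a rollout from the data of $m$.
   - If no mode owns the class of the rollout, give that class to $m$.
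   - If another mode owns it, merge that mode into $m$. Unite their classes and stored routes, and add their counters.
   - Store the rollout in $m$ and increase $n_m$ by one.

## V. THEORETICAL ANALYSIS

We first determine where LMPC converges, then count the possible limits, and finally return to mode selection.

For a route $\alpha$ of length $c>\delta$, put $n=\lceil c/\delta\rceil$, $\ell_t=\min\{t\delta,c\}$ and $z_t=\alpha(t\delta)$. For $0\le t\le n-2$, the *defect* of window $t$ is $\ell_{t+2}-\ell_t-|z_tz_{t+2}|$.

**Lemma 2 (Nearly Shortest Routes).** *Let $\alpha$ have length $c\le\bar c$, and let the geodesic $\gamma$ of its class have length $L$, with $c-L\le\varepsilon\le\bar c$.*

*(i) For all $a\ge0$, $|\alpha(a)\gamma(a)|^2\le3\bar c\varepsilon$.*

*(ii) If $t\delta<c$, then $|\alpha(t\delta)\,\gamma((t+2)\delta)|^2\in[\mu^2,\mu^2+3\bar c\varepsilon]$, where $\mu=\max\{0,\min\{2\delta,L-t\delta\}\}$.*

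*(iii) If $c>\delta$, some window has defect at least $(c-L)/n^3$.*

*Proof.* Let $a\in[0,c]$ and $b=\tau L\in[0,L]$. The point $\alpha(a)$ is within $a$ of $\gamma(0)$ and within $c-a$ of $\gamma(L)$. By (1),

$$|\alpha(a)\gamma(b)|^2\le(a-b)^2+\tau(c-L)(c+L-2a)\le(a-b)^2+2\bar c\varepsilon. \tag{7}$$

For (i), apply (7) to the parameters $\min\{a,c\}$ and $\min\{a,L\}$, which differ by at most $\varepsilon$.

For (ii) with $t\delta\le L$, apply (7) with $a=t\delta$ and $b=a+\mu$. The triangle inequality through $\gamma(0)$ gives the lower bound. If $t\delta>L$, use (i).

For (iii), let $\rho$ be the largest defect. Put

$$\lambda_t=\ell_{t+1}-\ell_t,\qquad f_t=|z_0z_t|,\qquad e_t=\lambda_t-(f_{t+1}-f_t)\ge0.$$

The defect of window $0$ is $e_0+e_1$, so $e_0\le\rho$. For $1\le t\le n-1$, inequality (2) applied to $(z_0,z_{t-1},z_t,z_{t+1})$ gives

$$f_t(\delta+\lambda_t-\rho)\le\lambda_tf_{t-1}+\delta f_{t+1}.$$

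Since $\lambda_t\le\delta$ and $f_t\le t\delta$, this yields $e_t\le e_{t-1}+t\rho$. Hence $e_t\le n^2\rho$, and $c-L=\sum_{t<n}e_t\le n^3\rho$. ∎

The next rollout need not pass near a defective window, so it need not remove the defect. The following proof instead compares all rollouts whose gaps have the same order of magnitude.

**Theorem 1 (Geometric Convergence).** *Under Assumptions 1–3, the costs $c_k$ of any LMPC run satisfy $0\le c_k-c_\infty\le A\zeta^k$, for constants $c_\infty$, $A$ and $\zeta\in(0,1)$ that may depend on the run. If a class is visited infinitely often, the rollouts in it converge uniformly to its geodesic. This geodesic has length $c_\infty$ and has no strict shortcut of length at most $r-2\delta$. In particular, it is simple.*

*Proof.* By Lemma 1 the costs are non-increasing, with a limit $c_\infty$. Let $\bar c$ be the largest seed length and $\bar n=\lceil\bar c/\delta\rceil$. Only finitely many classes are visited. Fix one, with geodesic $\gamma$ of length $L$. We claim that the number of its rollouts with $c-L\in(\varepsilon/2,\varepsilon]$ is bounded independently of $\varepsilon\in(0,\bar c]$.

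A rollout of length at most $\delta$ is a shortest path, because $x_F$ is then feasible at the first step. The rollouts in the claim therefore have $c>\delta$. By Lemma 2(iii), each has a window $t$ with defect at least $\theta=\varepsilon/(2\bar n^3)$. Choose one such window and put $G=\gamma((t+2)\delta)$. Define $\eta>0$, independently of $\varepsilon$, by

$$\eta\,(1+2\sqrt{3\bar c})=\delta/(8\bar n^3).$$

We group the rollouts so that, within a group,

- the index $t$ is the same,
- the points $z_t$ are within $\eta\sqrt\varepsilon$ of each other, and
- the numbers $|z_tG|^2$ are within $\eta\varepsilon$ of each other.

The number of groups can be bounded independently of $\varepsilon$. Indeed, $z_t$ lies within $\sqrt{3\bar c\varepsilon}$ of $\gamma(t\delta)$. All these balls lie in a fixed finite union of Euclidean triangles of the cover, and we can subdivide each triangle by a grid. Lemma 2(ii) handles the third condition.

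Take two rollouts in one group, and mark the later one by a prime. Inequality (3) for $(z'_t,z_t,z_{t+2},G)$ and Lemma 2(i) give

$$|z'_tz_{t+2}|^2\le|z_tz_{t+2}|^2+\eta\varepsilon+2\eta\sqrt\varepsilon\sqrt{3\bar c\varepsilon}=|z_tz_{t+2}|^2+\theta\delta/4.$$

Put $\Lambda=\ell_{t+2}-\ell_t$. Then $\max\{\delta,\theta\}\le\Lambda\le2\delta$, so

$$|z'_tz_{t+2}|^2\le(\Lambda-\theta)^2+\theta\Lambda/4\le(\Lambda-\theta/2)^2.$$

The stored point $z_{t+2}$ is thus feasible in (4) at $z'_t$. By (5),

$$c'\le t\delta+\Lambda-\theta/2+(c-\ell_{t+2})=c-\theta/2.$$

The costs in a group span at most $\varepsilon/2$, so a group has at most $2\bar n^3+1$ members. This proves the claim.

In a class visited infinitely often, the claim forces $c-L\to0$. Hence $L=c_\infty$, and Lemma 2(i) gives uniform convergence. All but finitely many rollouts lie in such classes. Summing the claim over dyadic scales shows that only $O(i)$ indices $k$ have $c_k-c_\infty>2^{-i}\bar c$. Since $c_k$ is non-increasing, the convergence is geometric.

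Finally, suppose that the geodesic of such a class has a strict shortcut from $\gamma(a)$ to $\gamma(b)$ of length at most $r-2\delta$. Put $t=\lfloor a/\delta\rfloor$ and $s=\lceil b/\delta\rceil$. Extending the shortcut along $\gamma$ gives

$$d(\gamma(t\delta),\gamma(s\delta))<\min\{r,\ \min\{s\delta,L\}-t\delta\}.$$

For sufficiently late rollouts $\alpha$ and $\alpha'$ in the class, with $\alpha'$ the later one, $\alpha(s\delta)$ is feasible at $\alpha'(t\delta)$. By (5),

$$c'\le t\delta+d(\alpha'(t\delta),\alpha(s\delta))+\max\{c-s\delta,0\}.$$

Passing to the limit gives $L<L$, a contradiction. ∎

The next theorem supplies a converse.

**Theorem 2 (Classes That Persist).** *Under Assumptions 1–3, let $\gamma$ be the geodesic of a class.*

*(i) If $\gamma$ has a strict shortcut of length at most $r-2\delta$, the class is not persistent.*

*(ii) If $\gamma$ has no shortcut of length at most $r$, the class is attracting.*

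*(iii) The class is persistent for some $\delta$ and $N$ if and only if $\gamma$ is simple. In that case it is attracting whenever $r$ is small enough.*

*Proof.* Part (i) follows from Theorem 1.

For (ii), let $L$ be the length of $\gamma$, and suppose the class is not attracting. For arbitrarily small $\varepsilon$, consider the first rollout to leave the class in a run seeded with lengths at most $L+\varepsilon$. All routes stored before it lie in the class and have length at most $L+\varepsilon$.

At step $t$ of this rollout, form the *predicted route* from three pieces: the path already driven, the planned path $\sigma$ to $y$, and the tail of a stored route attaining $Q(y)$. By (5), its length is at most $L+\varepsilon$. The last predicted route is the rollout itself, so there is a first predicted route outside the class.

Its first piece is an initial part of a route in the class of length at most $L+\varepsilon$, namely the previous predicted route, or any stored route if $t=0$. Its third piece is a final part of another such route. Let $\varepsilon\to0$ along a subsequence. By Lemma 2(i) and the Arzelà–Ascoli theorem, the three pieces converge uniformly to $\gamma|_{[0,a]}$, a path $\sigma_*$, and $\gamma|_{[b,L]}$. Moreover,

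$$\operatorname{length}(\sigma_*)\le r,\qquad a+\operatorname{length}(\sigma_*)+L-b\le L.$$

Sufficiently close paths in $\mathcal X$ with the same endpoints are homotopic. The limiting concatenation is therefore outside the class. So $\sigma_*$ is a shortcut of length at most $r$, a contradiction.

For (iii), a geodesic that is not simple falls under (i) for all $\delta$ and $N$. Suppose a simple geodesic had shortcuts with lengths tending to zero. By injectivity and compactness, $b-a$ would also tend to zero. The shortcut and $\gamma|_{[a,b]}$ would then lie in a small simply connected neighborhood and be homotopic, a contradiction. Thus (ii) applies for small $r$. ∎

It remains to count simple geodesics. They may bend at arbitrarily many vertices, so we first describe them using only $O(K)$ parts of the boundary.

**Corridors.** Rotate the plane so that $x_S$, $x_F$ and the vertices of $\mathcal X$ have distinct abscissae. A *fiber* is a component of the intersection of $\mathcal X$ with a vertical line. Collapsing each fiber to a point gives a connected graph with $K$ independent cycles and degrees at most three.

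Mark the fibers through $x_S$ and $x_F$, and repeatedly delete unmarked leaves. The remaining graph has at most two leaves, and hence at most $2K$ nodes of degree three. These nodes and the two marked fibers divide it into at most $3K+1$ arcs. Call the corresponding fibers *cuts*. In each arc that is a loop, add one more cut containing no vertex.

The cuts divide $\mathcal X$ into $O(K)$ pieces whose closures are simple polygons. Each arc, together with the deleted trees attached to it, gives a *corridor*. Its boundary consists of two disjoint vertical *doors* lying in cuts and two open arcs of $\partial\mathcal X$, called *walls*. Any other piece is a dead end with one door.

Let $B=\partial\mathcal X\cup\{x_S,x_F\}$, and let $Z$ be the set of points of $B$ on cuts. Each cut contains at most three of them. The walls and the points of $Z$ are the *sites*. They are pairwise disjoint, and their number is $\nu=O(K)$.

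**Passes and links.** A simple geodesic $\gamma$ has no vertical segment, so the cuts divide it into finitely many *passes*. A locally shortest path in a simple polygon is the unique shortest path between its ends. If both ends were on one door, it would be vertical. Each pass therefore joins the two doors of a corridor. For the same reason, consecutive passes lie in different corridors.

The components of $\gamma\setminus B$ are open segments. Those that meet a cut are its *links*. Let $\mathcal L$ be the set of links of all simple geodesics. Every link avoids $B$ and has its ends in sites. Two distinct links are therefore disjoint or cross at one point.

We assign a *port* to each end $v$ of a link. If $v\in Z$, the port is $v$. If $v$ lies on a wall $W$, follow the link from $v$ until it first meets a door $D$ of that corridor. The port is then $(W,D)$.

**Lemma 3 (Ports Determine Links).** *Distinct links have distinct pairs of ports. Hence at most four links join any two sites, or join a site to itself.*

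*Proof.* Fix a port $(W,D)$ of a corridor $P$, and suppose that $P$ meets $D$ from the left. We first show that two distinct links with this port lie on lines that meet strictly to the left of $D$.

Let $D'$ be the other door and $w$ the endpoint of $W$ on $D'$. Consider a link that leaves $v\in W$ and reaches $D$ at $p$. Its pass runs from some $p'\in D'$ to $v$, and then straight to $p$. The points $p',w,v,p$ occur in this cyclic order on $\partial P$, possibly with $p'=w$. The shortest path in $P$ from $w$ to $p$ must therefore meet the pass between $p'$ and $v$. By uniqueness it follows the pass from there, so it ends with the segment $vp$. In particular, $p$ determines the link.

Let $p(y)$ be the point of $D$ at height $y$, and let $\phi(y)$ be its distance from $w$ within $P$. Since $P$ is CAT(0), $\phi$ is convex. The point $p$ is interior to $D$, and nearby points of $D$ are visible from $v$. Near the height of $p$, the function $\phi$ is thus touched from above by $\mathrm{const}+\|p(y)-v\|$. Its derivative there is $\sin\omega$, where $\omega\in(-\pi/2,\pi/2)$ is the inclination of the link.

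Two distinct links, meeting $D$ at heights $y_1<y_2$, therefore have $\omega_1\le\omega_2$. Equality would make $\phi$ affine on $[y_1,y_2]$, with slope in $(-1,1)$. But at each height, $\phi$ equals one of finitely many functions $\mathrm{const}+\|p(y)-u\|$, with $u$ a vertex of $P$. Each of these agrees with such an affine function at no more than two points. Hence $\omega_1<\omega_2$, and the lines meet strictly to the left of $D$. The mirror statement holds for a corridor meeting its door from the right.

Now suppose two distinct links have the same pair of ports. The ports cannot both be in $Z$, so by symmetry one is a port $(W,D)$ as above. The two lines then meet at a single point, strictly left of $D$. If the other port is in $Z$, it is a common point of the lines to the right of $D$, which is impossible. Otherwise it is a port $(W',E)$, where $E$ is not left of $D$ and the corridor of $W'$ meets $E$ from the right. The lines must then meet strictly right of $E$, which is again impossible.

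The last statement follows because each site has at most two ports. ∎

The next lemma applies the counting method of [12] to links.

**Lemma 4 (Crossing-Free Sets of Links).** *At most $16^\nu e^{96\nu}$ subsets of $\mathcal L$ contain no crossing pair.*

*Proof.* At most $4\nu$ links join a site to itself, and they contribute a factor $16^\nu$. By Lemma 3, the other links split into four families, each forming a simple graph on the sites. It suffices to prove the bound $e^{24\nu}$ for one family.

In each wall, contract a compact subarc containing all the link ends on that wall. This gives a plane drawing of the graph in which edges cross exactly when the links do. The crossing lemma states that a simple graph with $\nu$ vertices and $k\ge4\nu$ edges has at least $k^3/(64\nu^2)$ crossings in any drawing [12], [14]. Among any $k\ge1$ links of the family, one therefore crosses at least $\psi(k)$ others, where

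$$\psi(k)=\begin{cases}0,&k<4\nu,\\ k^2/(32\nu^2),&k\ge4\nu.\end{cases}$$

Define the increasing concave function $\Phi(k)=\int_0^k(1+\psi(x))^{-2/3}dx$. We show by induction that any $k$ links of the family have at most $e^{\Phi(k)}$ crossing-free subsets. This is clear for $k=0$.

For $k\ge1$, take a link crossing at least $\psi=\psi(k)$ others. Omitting it leaves $k-1$ links to choose from, and including it leaves at most $k-1-\psi$. Put $\xi=(1+\psi)^{-2/3}$. By concavity, the count is at most

$$e^{\Phi(k)}\big(e^{-\xi}+e^{-(1+\psi)\xi}\big)\le e^{\Phi(k)}\Big(\frac1{1+\xi}+\frac1{1+1/\xi}\Big)=e^{\Phi(k)}.$$

Here we used $e^x\ge1+x$ and $e^x\ge1+x^2$ for $x\ge0$, together with $(1+\psi)^2\xi^2=1/\xi$. Finally,

$$\Phi(\infty)\le4\nu+\int_{4\nu}^\infty(32\nu^2/x^2)^{2/3}dx<24\nu.\qquad∎$$

**Theorem 3 (Number of Modes).** *There is an absolute constant $C$ such that, under Assumptions 1–3, at most $C^K$ geodesics are simple. Hence at most $C^K$ classes are persistent, for any $\delta$ and $N$. Conversely, for every sufficiently large $K$, some workspace with $K$ square obstacles has at least $5.6^K$ simple geodesics. Their classes are all attracting when $r$ is small enough.*

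*Proof.* The links of a simple geodesic $\gamma$ do not cross. By Lemma 4, the upper bound follows if only $2^{O(K)}$ simple geodesics can have the same set of links.

The passes of $\gamma$ in one corridor are not consecutive, so they are disjoint. At most one of them touches a given wall. Indeed, suppose two touch it at $v_1$ and $v_2$, in this order from door $D'$ to door $D$. The part of the first pass from $v_1$ to $D$ and the part of the second from $D'$ to $v_2$ have alternating ends on the boundary of the corridor. They would have to meet.

A link end on a wall is the first or last point of its pass in $B$. Each wall therefore carries at most two link ends of $\gamma$.

If a pass meets $B$, call the part between its first and last points in $B$ its *core*. Every point of $\gamma$ outside the cores is connected to a cut within $\gamma\setminus B$, so $\gamma$ is the union of its links and cores. A core is the shortest path in its corridor between its ends. Each such end is a point of $Z$ or a link end on a wall.

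Once the links are given, a corridor has at most six candidate ends in $Z$ and four on its walls. The set of its cores of positive length can thus be chosen in at most $2^{\binom{10}{2}}$ ways. There are $O(K)$ corridors, and a simple route is determined by its image. This proves the upper bound, and Theorem 2 transfers it to persistent classes.

For the lower bound, take the double chain of [13], a point set in general position formed by two mutually visible convex chains of $q$ points each. Any $a$ points from each chain form another double chain. By [13], they are the vertex set of $\Omega(4.64^{2a})$ simple polygons. The number of simple polygons with vertices among the $2q$ points is therefore at least a constant times

$$\max_a\Big[\binom qa4.64^a\Big]^2\ge\frac{5.64^{2q}}{(q+1)^2}.$$

Some pair of points is an edge of at least a fraction $1/(2q^2)$ of these polygons. Take this pair as $x_S$ and $x_F$, and delete the edge. We obtain $\Omega(5.64^{2q}/q^4)$ distinct simple polygonal paths.

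Replace each of the other $2q-2$ points by a small square centered there, and enclose everything in a large box. Each path turns left or right at each of its interior vertices. Replace its edges by tangent segments that keep each square on the side toward which the path turns there. Join consecutive tangents along the squares.

As the squares shrink, the new path converges to the old one. Near each square that it touches, it is a convex chain turning toward the square through an angle in $(0,\pi)$. For sufficiently small squares it is therefore feasible, locally shortest and simple. Distinct paths give distinct geodesics.

This yields at least $5.6^K$ simple geodesics for large even $K$. For odd $K$, add one distant square. Theorem 2(iii) gives the last assertion. ∎

To apply these results to MM-LMPC, we recall an observation from [2]. Suppose that, from some iteration on, the set of modes is fixed and finite, and $n_m$ increases exactly when $m$ is executed. Then (6) executes every mode infinitely often. Otherwise, the bonus of a mode with bounded counter would exceed that of every mode with unbounded counter by a diverging amount, while all costs remain bounded.

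**Corollary 1 (Limits of Classifier Consistency).** *Under Assumptions 1–3, run MM-LMPC without merging, with classes as modes and either counter convention. If classifier consistency holds, every discovered class has a simple geodesic, so there are at most $C^K$ modes. In particular, consistency fails if any seed lies in one of the infinitely many other classes.*

*Proof.* Lengths are bounded, so finitely many classes are discovered. After the last leak, every mode is executed infinitely often and performs an LMPC run within its class. Apply Theorems 2 and 3. ∎

Merging removes this restriction on the seeds.

**Theorem 4 (Logarithmic Regret with Merging).** *Under Assumptions 1–3, Algorithm 1 performs finitely many merges and is left with at most $C^K$ modes. The costs of each remaining mode $m$ converge geometrically, in its number of executions, to the length $c_m^*$ of a simple geodesic. Let $c^*=\min_mc_m^*$ and $\Delta_m=c_m^*-c^*$, and let $c_j$ be the cost of iteration $j$. Then*

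$$R_T=\sum_{j=1}^T(c_j-c^*)\le\sum_{m:\Delta_m>0}\frac{4\kappa^2}{\Delta_m}\log T+O(1),$$

*where the last term may depend on the run but not on $T$.*

*Proof.* No mode is created after initialization, and each merge removes one. After the last merge, every mode is executed infinitely often and performs its own LMPC run. Theorem 1 gives geometric convergence. It also shows that each mode owns a class with a simple geodesic. Since the modes own disjoint sets of classes, Theorem 3 bounds their number.

The rest follows the counting argument of [2, Theorem 4]. Let $\Delta_m>0$. Eventually an optimal mode has recorded a cost of at most $c^*+\Delta_m/2$, while $\hat J_m\ge c_m^*$. From then on, (6) selects $m$ only if $\kappa\sqrt{\log j/n_m}\ge\Delta_m/2$. Mode $m$ is thus executed at most $4\kappa^2\Delta_m^{-2}\log T+O(1)$ times by iteration $T$.

Each execution of a mode contributes $\Delta_m$ plus its gap above $c_m^*$. These gaps are summable by Theorem 1, and the iterations up to the last merge contribute a constant. ∎

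## VI. WORKED EXAMPLES

### A. Five Modes from Two Obstacles

Let $x_S=(-1,0)$ and $x_F=(1,0)$, with small squares at $(0,1)$ and $(0,-1)$. The vehicle can drive straight, turn around either square, or zigzag around both in either order. These are five simple geodesics. For a short look-ahead all five classes are attracting, so $2^K$ already undercounts at $K=2$.

### B. A Seed That Cannot Be a Mode

Take the obstacle $[0,3]^2$ in a large box, with $x_S=(-3,3)$, $x_F=(3,-3)$, $\delta=1$ and $N=2$. The first seed is the optimal straight route, of length $6\sqrt2$. The second is the geodesic

$$\beta:\ x_S\to(3,3)\to(3,0)\to(0,0)\to(0,3)\to(3,3)\to x_F,$$

which has length $24$ and is not simple.

In the mode of $\beta$, the values of $Q$ from $(0,3)$ through $(3,3)$ to $x_F$ are $9,8,\dots,0$. All other samples have $Q\ge10$. Evaluating (4) shows that, however ties are broken, the rollout is $x_S\to(3,3)\to x_F$, of length $12$. It belongs to a third class. This route and the straight route each reproduce themselves in their own modes.

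With the counter in Algorithm 1 of [2], the mode of $\beta$ keeps $n_m=1$ forever. Any mode with $n_m\ge2$ loses to it for all large $j$. The algorithm therefore eventually executes only this mode, although the onset is late for small $\kappa$. Its regret is $(12-6\sqrt2)T-O(1)$, even though the optimal route was a seed.

The selection counter of [3] avoids this lock-in. However, the mode of $\beta$ still leaks infinitely often, so the consistency hypothesis of its regret theorem fails. With merging, Theorem 4 gives $R_T=O(\log T)$.

## VII. CONCLUSION

For a planar vehicle without inertia and with path-length cost, the homotopy classes that LMPC can keep at some look-ahead are exactly those with simple geodesics. Among $K$ polygonal obstacles, their maximum number lies between $5.6^K$ and $C^K$ for large $K$. The cost of every LMPC run converges geometrically, and mode merging gives logarithmic regret against the best limiting cost from any seeds.

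Our value of $C$ is very large, and the true growth rate remains open. The analysis does not cover the simulation model of [2], which has a speed state, integer costs and obstacle constraints only at sampling instants. Planarity is essential to the count: in $\mathcal X\times[0,1]$, with start and goal at different heights, all of the infinitely many geodesics are simple. Determining which classes persist for vehicles with inertia is a natural next step.
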